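\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

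\title{On the Threshold of Uniform Recovery under Low Entropy Isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the low entropy isometry property of Andersson and Str\"omberg allows uniform recovery in polynomial time. Let $\tilde\delta_{ts}$ be the isometry constant of a matrix on the vectors with $\|\bz\|_1^2\leq ts\|\bz\|_2^2$, where $2\leq t\leq4$. We show that $\tilde\delta_{ts}<8t/(16+t^2)$ guarantees exact and stable recovery of all $s$-sparse signals by $\ell^1$-minimization. Above this value, assuming the randomized exponential time hypothesis, no polynomial time algorithm can guarantee even a constant correlation with the signal, although the measurements are exact and determine it. Thus $\ell^1$-minimization is exactly optimal among efficient methods. In particular the threshold for $\tilde\delta_{2s}$ is $4/5$, and no efficient method can lower the factor $4$ in the classical condition that $\|\bh\|_1^2>4s\|\bh\|_2^2$ on the kernel.
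\end{abstract}

\section{Introduction}

Since the work of Cand\`es and Tao \cite{CT}, theorems on uniform recovery have usually been proved in two steps. One shows that a matrix is close to an isometry on sparse vectors, and then that $\ell^1$-minimization succeeds if the isometry constant is small enough. Much effort has gone into the constant in the second step. Andersson and Str\"omberg \cite{AS} reached $\delta_{2s}<4/\sqrt{41}$, and Cai and Zhang \cite{CZ} reached $1/\sqrt2$, which is the limit for $\ell^1$-minimization by \cite{DG}. However, the signal is determined by the measurements as soon as $\delta_{2s}<1$. The question behind these constants is therefore how much isometry is needed for \emph{efficient} recovery, and whether $\ell^1$-minimization is the right method.

We answer this question for the \emph{low entropy isometry property} introduced in \cite{AS}, where the size of the support is replaced by the ratio $\|\bz\|_1^2/\|\bz\|_2^2$. This is the property that the estimates for random sampling matrices in \cite{AS} and \cite{BDJR} actually establish. For every order $ts$ with $2\leq t<4$ there is a single threshold, strictly less than $1$. Below it $\ell^1$-minimization recovers every sparse signal, and above it every efficient method fails.

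Section \ref{sec:cmp} compares this with earlier work. Section \ref{sec:prel} contains the definitions and the recovery theorem, whose proof is in the appendix. Section \ref{sec:lem} collects the tools for the optimality theorem, which is proved in section \ref{sec:main}.

\section{Comparisons with previous results}
\label{sec:cmp}

For the ordinary restricted isometry constants the reference result is the following.

\begin{theorem}[\cite{CZ}, Theorems 1.1 and 2.2]
Let $t\geq4/3$. If $\delta_{ts}<\sqrt{(t-1)/t}$, then $\ell^1$-minimization recovers every $s$-sparse vector. No larger constant has this property for all $s$.
\end{theorem}

The sharpness here concerns one algorithm. For the low entropy constants and $2\leq t\leq4$ we obtain the threshold
\begin{equation}
\delta^*(t)=\frac{8t}{16+t^2},\label{eq:thr}
\end{equation}
and it is sharp for all polynomial time algorithms at once. Sufficiency at the endpoint $t=4$ is the known criterion on the kernel, see \cite{KT,TN,AS}. To our knowledge neither the rest of the curve nor its optimality was known.

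Finding sparse solutions is NP-hard for general matrices \cite{Nat}. Lower bounds for sparse regression with badly conditioned designs are given in \cite{ZWJ,GVV,KKMR}. Lin, Mirrokni and Woodruff \cite{LMW} show, under the small-set expansion hypothesis, that the sparsity of the output must grow almost linearly with the restricted condition number. These results do not locate a threshold for exact recovery. There are also hardness results for \emph{verifying} restricted isometry \cite{Weed,DKWB} and for approximating the least entropy in a subspace \cite{Bha}. A decoder, in contrast, is promised a good matrix, so the instances that we construct must themselves have the isometry property.

Several ideas are borrowed. Our recovery proof compares two vectors built from a sparsified tail, as in \cite{CZ}. Hiding one sparse, almost null vector in an otherwise good matrix is the idea of the negative spike model in \cite{DKWB,KKMR}, where its hardness is an average-case conjecture. We construct such matrices from worst-case formulas. For this we use the fact that a subgroup and its annihilator are extremal in the uncertainty principle \cite{DS}, a form of approximate duality \cite{BLR}, a variant of the permuted kernel problem \cite{Sha}, and isolation by hashing \cite{VV}.

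The optimality theorem is conditional. Some hypothesis is unavoidable, since if P $=$ NP then $\tilde\delta_{2s}<1$ suffices for efficient recovery. We do not treat $t<2$, and we do not determine the corresponding threshold for the ordinary constants $\delta_{ts}$.

\section{Preliminaries}
\label{sec:prel}

Signals and measurement matrices are real. We write $[N]=\{1,\dots,N\}$. For $S\subset[N]$ the vector $\bz_S$ agrees with $\bz$ on $S$ and vanishes elsewhere, $\one_S$ is the indicator vector of $S$, and $\one=\one_{[N]}$. The letter $q$ denotes a prime, $\F_q$ is the field with $q$ elements, and $u\cdot v=\sum u_iv_i$ for $u,v\in\F_q^n$.

\subsection{Sparsity and the Null Space Property}

A vector is \emph{$s$-sparse} if it has at most $s$ nonzero entries, and $\sigma_s(\bx)_1$ is the $\ell^1$-distance from $\bx$ to the set of such vectors. Given $A\in\R^{m\times N}$ and data $\by$ with $\|\by-A\bx\|_2\leq\zeta$, by $\ell^1$-minimization we mean the problem
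\begin{equation}
\min_{\bz\in\R^N}\|\bz\|_1\quad\text{subject to}\quad\|A\bz-\by\|_2\leq\zeta.\label{eq:l1}
\end{equation}
For $\zeta=0$ this is a linear program. It recovers every $s$-sparse vector if and only if $A$ has the \emph{null space property} of order $s$, that is, $\|\bh_S\|_1<\|\bh_{S^c}\|_1$ for all $\bh\in\ker A\setminus\{0\}$ and $|S|\leq s$. We also need the robust version.

\begin{proposition}[\cite{FR}, Theorem 4.22]
\label{prop:rnsp}
Suppose that $0<\rho<1$, $\tau>0$ and
\begin{equation}
\|\bh_S\|_2\leq\frac{\rho}{\sqrt s}\|\bh_{S^c}\|_1+\tau\|A\bh\|_2\quad\text{for all }\bh\in\R^N,\ |S|\leq s.\label{eq:rnsp}
\end{equation}
Then there is a constant $C=C(\rho,\tau)$ such that, whenever $\|\by-A\bx\|_2\leq\zeta$, every solution $\hat\bx$ of \eqref{eq:l1} satisfies
\begin{equation}
\|\hat\bx-\bx\|_2\leq C\left(\frac{\sigma_s(\bx)_1}{\sqrt s}+\zeta\right).\label{eq:stable}
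\end{equation}
\end{proposition}

\subsection{Entropy and Isometry Constants}

\begin{definition}[\cite{AS}]
The \emph{entropy} of $\bz\neq0$ is $\Ent(\bz)=\|\bz\|_1^2/\|\bz\|_2^2$. The \emph{low entropy isometry constant} $\tilde\delta_r=\tilde\delta_r(A)$ is the least $\delta$ such that
\[
\left|\|A\bz\|_2^2-\|\bz\|_2^2\right|\leq\delta\|\bz\|_2^2\quad\text{whenever}\quad\|\bz\|_1^2\leq r\|\bz\|_2^2.
\]
The matrix has the \emph{null entropy property} of order $r$, written $A\in NEP(r)$, if every nonzero vector in its kernel has entropy at least $r$.
\end{definition}

The restricted isometry constant $\delta_r$ is defined in the same way with $r$-sparse vectors. These have entropy at most $r$, so $\delta_r\leq\tilde\delta_r$. In particular, if $\tilde\delta_{ts}<1$ for some $t\geq2$, then $A\bx$ determines the $s$-sparse vector $\bx$. In the other direction, lemma \ref{lem:blocks} gives $\tilde\delta_s\leq4\delta_{2s}$.

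Our first result is proved in the appendix.

\begin{theorem}
\label{thm:rec}
Let $2\leq t\leq4$, $s\geq2$ and suppose that
\[
\tilde\delta_{ts}(A)\leq\delta<\delta^*(t)=\frac{8t}{16+t^2}.
\]
Then $\ell^1$-minimization recovers every $s$-sparse vector from exact data, and \eqref{eq:stable} holds with $C$ depending only on $t$ and $\delta$. For every $\delta>\delta^*(t)$ there is a matrix with $\tilde\delta_{ts}\leq\delta$ which does not have the null space property of order $s$.
\end{theorem}

\subsection{Efficient decoders}

\begin{definition}
An \emph{efficient decoder} is a randomized algorithm which receives an integer $s$, a rational matrix $A$ and a rational vector $\by$, and returns a vector $\hat\bx$ in time polynomial in the length of the input. The output has \emph{correlation $\gamma$} with $\bx$ if $\hat\bx\neq0$ and $|\langle\hat\bx,\bx\rangle|\geq\gamma\|\hat\bx\|_2\|\bx\|_2$.
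\end{definition}

The \emph{randomized exponential time hypothesis} (rETH) says that, for some $c>0$, no randomized algorithm with error probability at most $1/3$ decides 3-SAT with $n$ variables in time $O(2^{cn})$.

By a \emph{formula} we will mean a conjunction of clauses with at most three literals each, in which every variable occurs at most three times. Under rETH the same lower bound, with another $c$, holds for such formulas. This follows from the sparsification lemma \cite{IPZ}, after which one replaces the occurrences of each variable by new variables joined in a cycle of implications.

\section{Preparatory lemmas and inequalities}
\label{sec:lem}

For a symmetric matrix $E$, let $\|E\|_{(s)}$ be the maximum of $|\langle E\bz,\bz'\rangle|$ over $s$-sparse unit vectors $\bz,\bz'$. By polarization, $\|E\|_{(s)}\leq\eps$ if $|\langle E\bz,\bz\rangle|\leq\eps\|\bz\|_2^2$ for all $2s$-sparse $\bz$.

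\begin{lemma}
\label{lem:blocks}
For all $\bz,\bz'\in\R^N$,
\[
|\langle E\bz,\bz'\rangle|\leq\|E\|_{(s)}\left(\|\bz\|_2+\frac{\|\bz\|_1}{\sqrt s}\right)\left(\|\bz'\|_2+\frac{\|\bz'\|_1}{\sqrt s}\right).
\]
\end{lemma}

\begin{proof}
Split $\bz$ into blocks of $s$ entries in order of decreasing modulus. The $\ell^2$-norm of each block after the first is at most $s^{-1/2}$ times the $\ell^1$-norm of the preceding one. So the $\ell^2$-norms of the blocks add up to at most $\|\bz\|_2+\|\bz\|_1/\sqrt s$. Do the same with $\bz'$ and expand.
\end{proof}

The next inequality is where the value \eqref{eq:thr} enters the lower bounds.

\begin{lemma}
\label{lem:scalar}
Let $2\leq t\leq4$, $\beta=(4-t)/2$ and $\mu=2(4+t)/(16+t^2)$. If $|\alpha_1|+|\alpha_2|+|\alpha_3|\leq\sqrt t$, then
\[
1-\delta^*(t)\leq\mu\left(\beta(1-4\alpha_1\alpha_2)+(\alpha_1+\alpha_2+\alpha_3)^2\right)\leq1+\delta^*(t).
\]
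\end{lemma}

\begin{proof}
Put $\alpha=\alpha_1+\alpha_2$, $\sigma=\alpha+\alpha_3$ and $\Phi=\beta(1-4\alpha_1\alpha_2)+\sigma^2$. We always have $\sigma^2\leq t$. If $\alpha_1\alpha_2<0$, then moreover
\[
\sigma^2-4\alpha_1\alpha_2=(|\alpha_1|+|\alpha_2|)^2+2\alpha\alpha_3+\alpha_3^2\leq t.
\]
Since $0\leq\beta\leq1$, it follows in all cases that $\Phi\leq\beta+t=(4+t)/2$.

For the lower bound, use $4\alpha_1\alpha_2\leq\alpha^2$ and $2|\alpha|\leq|\alpha|+|\alpha_3|+|\sigma|\leq\sqrt t+|\sigma|$. Minimizing over $\sigma$,
\[
\Phi\geq\beta+\sigma^2-\frac\beta4(\sqrt t+|\sigma|)^2\geq\beta-\frac{\beta t}{4-\beta}=\frac{(4-t)^2}{2(4+t)}.
\]
Multiply by $\mu$ and note that $1\pm\delta^*(t)=(4\pm t)^2/(16+t^2)$.
\end{proof}

We will use four classical facts. In the first, $jZ$ is the sum of $j$ copies of $Z$.

\begin{proposition}\
\label{prop:facts}
\begin{enumerate}
\item (Pl\"unnecke, see \cite{TV}.) If a finite nonempty subset of an abelian group satisfies $|2Z|\leq L|Z|$, then $|jZ|\leq L^j|Z|$ for all $j\geq1$.
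\item (Horn \cite{Horn}.) A finite family of vectors can be split into $r$ linearly independent families if every subfamily $I$ satisfies $|I|\leq r\dim\spn I$.
\item (Schwartz--Zippel \cite{Sch}.) A nonzero polynomial of degree at most $D$, with coefficients in an extension of $\F_q$, vanishes on at most a fraction $D/q$ of $\F_q^n$.
\item (\cite{Ver}, Theorem 4.6.1 and a union bound.) Let $L$ real subspaces of dimension at most $r$ be given, and let $R$ have $m\geq C(\eps)(r+\ln L)$ rows and independent symmetric entries $\pm1/\sqrt m$. With probability at least $1/2$, $|\|R\bz\|_2^2-\|\bz\|_2^2|\leq\eps\|\bz\|_2^2$ on all these subspaces.
\end{enumerate}
\end{proposition}

\subsection{Orthogonal pairs and power sums}

Let $Q=q^d$ and consider functions on $\F_q^{2d}$. The Fourier matrix $F(u,v)=Q^{-1}\mathrm{e}^{2\pi\mathrm{i}\,u\cdot v/q}$ is unitary. Let $\Pi$ be the orthogonal projection which averages a function over the dilations $v\mapsto\lambda v$, $\lambda\neq0$. Then $J=F\Pi$ is the rational symmetric matrix
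\[
J(u,v)=\begin{cases}1/Q,&u\cdot v=0,\\-1/((q-1)Q),&u\cdot v\neq0.\end{cases}
\]
For every function $\bz$ and every subspace $V$ of dimension $d$ it satisfies
\begin{equation}
\|J\bz\|_2=\|\Pi\bz\|_2\leq\|\bz\|_2,\qquad J\one_{V^\perp}=\one_V.\label{eq:J}
\end{equation}

The following lemma shows that many orthogonal pairs can only come from a subspace. It is essential that the constant does not depend on $q$ or $d$. The proof combines dependent random choice with Ruzsa's covering argument, both of which can be found in \cite{TV}.

\begin{lemma}
\label{lem:dual}
For every $0<\eps<1$ there is $K$ with the following property. Let $q>K$ and let $\cA,\cB\subset\F_q^{2d}$ have at most $2Q$ elements each. If $u\cdot v=0$ for at least $\eps Q^2$ pairs $(u,v)\in\cA\times\cB$, then some subspace $W$ of dimension $d$ satisfies $|\cA\cap W|\geq Q/K$.
\end{lemma}

\begin{proof}
Let $\eta=\eps^2/128$ and $\Gamma(u)=\{v\in\cB:u\cdot v=0\}$, and put
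\[
\Omega=\{u\in\F_q^{2d}:|\Gamma(u)|\geq\eta Q\}.
\]
If $q\geq4/\eta$, then $J\one_{\cB}\geq\eta-2/q\geq\eta/2$ on $\Omega$. By \eqref{eq:J} this gives $|\Omega|\leq8Q/\eta^2$.

Call an ordered pair $(u,u')\in\cA^2$ \emph{bad} if $|\Gamma(u)\cap\Gamma(u')|<\eta Q$. If a pair is not bad, then all its linear combinations lie in $\Omega$. For $v\in\cB$ let $\cA_v=\{u\in\cA:u\cdot v=0\}$, and let $n_v$ be the number of bad pairs in $\cA_v$. By Cauchy--Schwarz and double counting,
\[
\sum_{v\in\cB}(|\cA_v|^2-8n_v)\geq\frac{\eps^2Q^3}{2}-32\eta Q^3=\frac{\eps^2Q^3}4.
\]
So for some $v$ we have $|\cA_v|\geq\eps Q/3$ and $n_v\leq|\cA_v|^2/8$. Let $\cA'$ consist of the elements of $\cA_v$ that form a bad pair with at most a quarter of $\cA_v$. Then $|\cA'|\geq|\cA_v|/2\geq\eps Q/6$.

Let $Z=\{\lambda u:\lambda\in\F_q,\ u\in\cA'\}$. Given $u,u'\in\cA'$, at least half of the elements $c\in\cA_v$ form a bad pair with neither. For each of them
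\[
\lambda u+\lambda'u'=(\lambda u+c)+(\lambda'u'-c)
\]
is a different representation as a sum of two elements of $\Omega$. Hence $|2Z|\leq6|\Omega|^2/(\eps Q)$. As $|Z|\geq\eps Q/6$, there is $L$ depending only on $\eps$ with $|2Z|\leq L|Z|$ and $|Z|\leq LQ$.

Choose a maximal set $Z'\subset3Z$ for which the translates $z+Z$, $z\in Z'$, are disjoint. They lie in $4Z$, so $|Z'|\leq L^4$ by Pl\"unnecke's inequality. Maximality and $Z=-Z$ give $3Z\subset Z'+2Z$. By induction $jZ\subset\spn Z'+2Z$ for all $j$. Since $3Z$ is closed under multiplication by scalars, $\spn Z'\subset(3|Z'|)Z$. Thus $W=\spn Z$ lies in $(3|Z'|+2)Z$, and
\[
\eps Q/6\leq|\cA\cap W|\leq|W|\leq L^{3L^4+3}Q.
\]
Finally $|W|$ is a power of $q$, so $|W|=Q$ once $q$ is large enough in terms of $\eps$.
\end{proof}

In the next lemma we separate one point from the others by splitting them into independent sets, a device also used in \cite{NT}.

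\begin{lemma}
\label{lem:power}
Let $\ell_1,\dots,\ell_M$ be linear forms over a field of characteristic $q>15$, with signs $\sigma_i=\pm1$ such that equal forms have equal signs. If
\[
\sum_{i=1}^M\sigma_i\ell_i^{\,j}=0,\qquad j=0,1,\dots,15,
\]
as polynomials, then the forms span a space of dimension at most $M/7$.
\end{lemma}

\begin{proof}
Identify each form with its vector of coefficients. The multinomial coefficients of degree at most $15$ are nonzero in the field, so the assumption means that
\begin{equation}
\sum_i\sigma_ip(\ell_i)=0\quad\text{for every polynomial $p$ of degree at most }15.\label{eq:cb}
\end{equation}
Choose a subspace $\Lambda$ maximizing $|\{i:\ell_i\in\Lambda\}|-7\dim\Lambda$. The maximum is nonnegative, so it suffices to show that $\Lambda$ contains every $\ell_i$.

Suppose that one of them, $\ell$, lies outside $\Lambda$. If $I$ is any subfamily of the vectors outside $\Lambda$, comparison with $\Lambda+\spn I$ gives $|I|\leq7\dim\spn I$. Hence $\ell$ occurs at most seven times, and by Horn's theorem the vectors outside $\Lambda$ that differ from $\ell$ split into seven independent families.

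For each family there is a polynomial of degree at most two that vanishes on it but not at $\ell$. If $\ell$ is outside the affine hull of the family, take an affine function. Otherwise the expansion of $\ell$ in the family has at least two nonzero coefficients, and we take the product of the two corresponding coordinate functionals.

Multiply these seven polynomials by a linear function that vanishes on $\Lambda$ but not at $\ell$. The product $p$ has degree at most $15$, and the sum in \eqref{eq:cb} equals $\pm\nu p(\ell)$ with $1\leq\nu\leq7$. This is nonzero, a contradiction.
\end{proof}

\section{Optimality theorem}
\label{sec:main}

The main work lies in the following construction, which we prove at the end of the section. It hides a single sparse null vector in a matrix that is an almost perfect restricted isometry apart from a term of rank two.

\begin{lemma}
\label{lem:key}
For every $0<\eps<1$ there is a constant $C$ such that the following holds for every integer $b\geq1$. From a formula with $n\geq n_0(\eps,b)$ variables one can produce, in randomized time $2^{Cn/b}$, an even integer $s$ and a rational matrix $B$ with $N\geq s^2/4$ columns, such that $T=I-B^*B$ has these properties:
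\begin{enumerate}
\item If the formula is unsatisfiable, then always $\|T\|_{(s)}\leq\eps$.
\item If it is satisfiable, then with probability at least $2^{-Cn/b}$ there are disjoint sets $S_1,S_2\subset[N]$ of size $s/2$ with $B\one_{S_1\cup S_2}=0$ and
\[
\left\|T-\frac2s\left(\one_{S_1}\one_{S_2}^*+\one_{S_2}\one_{S_1}^*\right)\right\|_{(s)}\leq\eps.
\]
\end{enumerate}
\end{lemma}

From it we obtain the converse of theorem \ref{thm:rec}.

\begin{theorem}
\label{thm:main}
Assume rETH. Let $2\leq t<4$, $\delta^*(t)<\delta<1$ and $\gamma>0$. There is no efficient decoder which, for every $A$ with $\tilde\delta_{ts}(A)\leq\delta$ and every $\bx\in\{0,1\}^N$ with $s$ ones, returns from $(s,A,A\bx)$ a vector having correlation $\gamma$ with $\bx$ with probability at least $2/3$. This remains true for $m\times N$-matrices with $N\geq s^2/4$ and $m\leq C's\ln N$, for a suitable $C'=C'(t,\delta,\gamma)$.
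\end{theorem}

\begin{proof}
Suppose that there is such a decoder, where we may take $\gamma$ rational. Fix a small $\eps$, depending on $t,\delta,\gamma$, and apply lemma \ref{lem:key} to a given formula. With $\beta,\mu$ from lemma \ref{lem:scalar}, choose rationals with $|\lambda_1^2-\mu\beta|\leq\eps$ and $|s\lambda_2^2-\mu|\leq\eps$, and define
\[
A_0=\begin{pmatrix}\lambda_1B\\\lambda_2\one^*\end{pmatrix},\qquad
\by_0=\begin{pmatrix}0\\\lambda_2s\end{pmatrix}.
\]
Let $R$ be the random matrix of proposition \ref{prop:facts}(4) for the images under $A_0$ of the coordinate subspaces of dimension at most $2s$. We take its number of rows $m\leq C's\ln N$ to be a perfect square, so that $R$ is rational. Run the decoder on $s$, $A=RA_0$ and $\by=R\by_0$.

If the output $\hat\bx$ is zero, reject. Otherwise normalize it in $\ell^2$ and delete the entries of modulus less than $\gamma/(2\sqrt s)$. The resulting vector $\bw$ satisfies $\|\bw\|_2\leq1$ and $\|\bw\|_1\leq2\sqrt s/\gamma$. Accept if the $s$ entries of $T\bw$ of largest modulus have $\ell^2$-norm at least $\gamma/2$. After squaring, all these comparisons are rational.

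If the formula is unsatisfiable, lemma \ref{lem:blocks} bounds this norm by $2\eps(1+2/\gamma)$, which is less than $\gamma/2$ for small $\eps$. So we never accept.

Suppose instead that the event in part 2 of lemma \ref{lem:key} occurs, and put $\bx=\one_{S_1\cup S_2}$. Then $A\bx=\by$. To estimate the isometry constant, let $\|\bz\|_2=1$ and $\|\bz\|_1\leq\sqrt{ts}$. Put $S_3=(S_1\cup S_2)^c$ and $\alpha_i=\langle\one_{S_i},\bz\rangle/\sqrt s$, so that $\sum|\alpha_i|\leq\sqrt t$. Lemma \ref{lem:blocks} gives
\[
\left|\|B\bz\|_2^2-(1-4\alpha_1\alpha_2)\right|\leq9\eps,
\]
and therefore
\[
\|A_0\bz\|_2^2=\mu\left(\beta(1-4\alpha_1\alpha_2)+(\alpha_1+\alpha_2+\alpha_3)^2\right)+O(\eps)
\]
with an absolute constant. By lemma \ref{lem:scalar}, $\tilde\delta_{ts}(A_0)\leq\delta^*(t)+O(\eps)$. In particular $A_0$ is bounded on $2s$-sparse unit vectors, so with probability at least $1/2$ we have $\|A^*A-A_0^*A_0\|_{(s)}=O(\eps)$. Another use of lemma \ref{lem:blocks} then gives $\tilde\delta_{ts}(A)\leq\delta^*(t)+O(\eps)\leq\delta$.

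In this case the decoder achieves correlation $\gamma$ with probability at least $2/3$. The deleted entries contribute at most $\gamma\sqrt s/2$ to the inner product with $\bx$. Since $T\bx=\bx$,
\[
|\langle T\bw,\bx\rangle|=|\langle\bw,\bx\rangle|\geq\gamma\sqrt s/2,
\]
and we accept.

A satisfiable formula is thus accepted with probability at least $2^{-Cn/b}/3$. By repetition we decide satisfiability in time $2^{C''n/b}$, where $C''$ depends on $\eps$ and the decoder but not on $b$. For large $b$ this contradicts rETH.
\end{proof}

The same theorem settles the corresponding question for the null entropy property.

\begin{corollary}
Assume rETH. An efficient decoder that recovers all $s$-sparse vectors for all $A\in NEP(ts)$ exists if $t>4$ and does not exist if $t<4$.
\end{corollary}

\begin{proof}
If $t>4$, a nonzero $\bh\in\ker A$ satisfies $\|\bh_S\|_1\leq\sqrt s\|\bh\|_2<\|\bh\|_1/2$ for $|S|\leq s$, which is the null space property. If $t<4$, we may assume that $t\geq2$. The matrices in theorem \ref{thm:main} have $\tilde\delta_{ts}<1$, so they belong to $NEP(ts)$.
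\end{proof}

Some values of the threshold are listed in table \ref{tab}.

\begin{table}[h!]
\caption{The threshold $\delta^*(t)$ and the bound from \cite{CZ}.}
\label{tab}
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$t$&$\delta^*(t)$&$\sqrt{(t-1)/t}$&$t/\delta^*(t)^2$\\\hline
$2$&$4/5$&$0.707$&$3.125$\\\hline
$4/\sqrt3$&$\sqrt3/2$&$0.753$&$3.079$\\\hline
$3$&$24/25$&$0.816$&$3.255$\\\hline
$4$&$1$&$0.866$&$4$\\\hline
\end{tabular}
\end{center}
\end{table}

\begin{remark}
The sampling estimates in \cite{AS,BDJR} give $\tilde\delta_{ts}\leq\delta$ at the same cost as $\delta_{ts}\leq\delta$, and the main dependence of this cost on $t$ and $\delta$ is the factor $t/\delta^2$. The condition of \cite{CZ} requires this factor to exceed $4$. Theorem \ref{thm:rec} lowers the requirement to $16/(3\sqrt3)$, at $t=4/\sqrt3$.
\end{remark}

It remains to prove lemma \ref{lem:key}. We pass from formulas to permutations, from permutations to subspaces, and from subspaces to sparse vectors. The factor $b$ is gained because a permutation of $k$ objects can carry far more than $k$ bits, while the final matrix has size only $q^{O(k)}$.

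A \emph{permutation problem of size $k$} consists of a partition of $[k]$ into classes and of matrices $G_e,H_e,Y_e$ over $\F_q$, for $e=1,2$. A \emph{solution} is a $k\times k$ permutation matrix $P$ which preserves each class and satisfies
\[
H_1PG_1=Y_1,\qquad H_2PG_2=Y_2.
\]

\begin{lemma}
\label{lem:perm}
Fix $q$ and $b$. From a formula with $n$ variables one can produce, in randomized polynomial time, a permutation problem of size $k\leq4n/b+2$. If the formula is unsatisfiable, the problem has no solution. If it is satisfiable and $n$ is large, the problem has exactly one solution with probability at least $2^{-k}$.
\end{lemma}

\begin{proof}
There are at most $3n$ clauses. Divide the variables, and separately the clauses, into as few groups of size at most $b$ as possible. This gives $k$ groups in total, with $n/b\leq k\leq4n/b+2$. A variable group and a clause group are \emph{adjacent} if a variable of the first occurs in the second. Each group is adjacent to at most $3b$ others. We can therefore color the variable groups greedily with $9b^2$ colors so that two groups with a common neighbor get different colors.

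A \emph{word} is an element of $\{0,1\}^{9b^3}\subset\F_q^{9b^3}$, regarded as one slot of $b$ bits for each color. For a variable group $i$, let $\Sigma_i$ be the set of words that vanish outside the slot of its color. For a clause group $i$, let $\Sigma_i$ be the set of words which satisfy all its clauses when each adjacent variable group is read from the slot of its color. The formula is satisfiable if and only if there are words $w_i\in\Sigma_i$, $i\in[k]$, such that the word of each clause group is the sum of the words of its neighbors. If $G$ is the matrix with rows $w_i$, these equations have the form $H_1G=0$.

Put $i$ and $i'$ in the same class if $\Sigma_i=\Sigma_{i'}$. The numbers of classes and of words are bounded in terms of $b$. So, up to permutations within the classes, there are only polynomially many matrices with $i$th row in $\Sigma_i$ for all $i$. Choose one representative $G_1$ at random and put $Y_1=0$. Let $\cP$ be the set of class-preserving $P$ with $H_1PG_1=0$. It is empty if the formula is unsatisfiable. Otherwise it is nonempty with inverse polynomial probability.

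Choose $l\in[k]$ at random, and then $H_2\in\F_q^{l\times k}$, $G_2\in\F_q^{k\times l}$ and $Y_2\in\F_q^{l\times l}$ uniformly and independently. Suppose that $\cP\neq\emptyset$, and put $j=\lceil\log_q(5k^2)\rceil$. We condition on $l$ being the least positive integer with $q^{l^2-2lj}\geq4|\cP|$. This integer is $O(\sqrt{k\ln k})$, so it is chosen with probability $1/k$.

Let $P\neq P'$ and $r=\rank(P-P')$. For an $l\times l$-matrix $M$, the bilinear form $\tr(MH_2(P-P')G_2)$ in $H_2,G_2$ has rank $r\rank M$. Averaging an additive character of this form over $H_2$, $G_2$ and a uniform $M$ gives
\[
\mathbb{P}(H_2PG_2=H_2P'G_2)=\mathbb{E}_M\,q^{-r\rank M}.
\]
Fix $P\in\cP$ and sum over the other $P'\in\cP$. At most $k^{2r}$ of them have a given $r$, since $P^{-1}P'$ is then a product of $r$ transpositions. The matrices with $\rank M\geq j$ therefore contribute at most $\sum_{r\geq1}5^{-r}=1/4$. There are at most $q^{2lj}$ other matrices $M$, and they contribute at most $|\cP|q^{2lj-l^2}\leq1/4$.

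So with probability at least $1/2$ no other element of $\cP$ has the value $H_2PG_2$, and $P$ is the only solution with probability at least $q^{-l^2}/2$. These events are disjoint for different $P$. By the minimality of $l$, their total probability is at least
\[
\tfrac12|\cP|q^{-l^2}\geq\tfrac18q^{-2l(j+1)}=2^{-o(k)}.\qedhere
\]
\end{proof}

The next step is in the spirit of the classical description of the maximal linear spaces on a Fermat hypersurface.

\begin{lemma}
\label{lem:var}
Let $q>15$. From a permutation problem of size $k$ one can compute an integer $1\leq d\leq6k$ and polynomials of degree at most $15$, with coefficients in an extension of $\F_q$ and common zero set $X\subset\F_q^{2d}$, such that the $d$-dimensional subspaces contained in $X$ are in bijection with the solutions.
\end{lemma}

\begin{proof}
If $\ker G_e\not\subset\ker Y_e$ for some $e$, there is no solution and we take $d=1$, $X=\{0\}$. Otherwise let $U_e\subset\F_q^k$ be the column space of $G_e$, and let
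\[
L_e=\{(G_e\xi,f):H_ef=Y_e\xi\}\subset\F_q^k\times\F_q^k.
\]
Then $H_ePG_e=Y_e$ holds if and only if $(a,Pa)\in L_e$ for all $a\in U_e$.

Let $\K$ be the field with $q^3$ elements, with basis $1,\omega,\omega^2$ over $\F_q$. Write $a\in\K^k$ as $a^{(0)}+\omega a^{(1)}+\omega^2a^{(2)}$. Let $X_0$ be the set of $(a,f)\in\K^k\times\K^k\cong\F_q^{6k}$ such that $(a^{(e)},f^{(e)})\in L_e$ for $e=1,2$ and
\[
\sum_{i\in I}a_i^j=\sum_{i\in I}f_i^j\quad\text{for every class $I$ and }1\leq j\leq15.
\]
Put $U=\F_q^k+\omega U_1+\omega^2U_2$ and $d_0=\dim_{\F_q}U\leq3k$. Every point of $X_0$ has $a\in U$. For class-preserving $P$, the subspaces $V_P=\{(a,Pa):a\in U\}$ are distinct, and $V_P\subset X_0$ exactly when $P$ is a solution. We claim that every $\F_q$-subspace $W\subset X_0$ of dimension at least $d_0$ is one of them.

In a basis of $W$, the coordinates $a_i$ and $f_i$ are linear forms with coefficients in $\K$. Within each class, match forms $a_i$ with identical forms $f_{i'}$ for as long as possible. Suppose that in total $r$ forms of each kind are left over. The power sum equations hold on all of $W$, so they hold as polynomial identities since $q>15$. The matched forms cancel in them. Lemma \ref{lem:power}, applied to each class, shows that the leftover forms span a space of dimension at most $2r/7$ over $\K$. They therefore all vanish on an $\F_q$-subspace $W_0\subset W$ of codimension at most $6r/7$.

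On $W_0$ the vector $f$ is determined by $a$, and $a\in U$ vanishes in $r$ prescribed coordinates. As $U\supset\F_q^k$, this gives $\dim W_0\leq d_0-r$. Hence $\dim W\leq d_0-r/7$, which forces $r=0$. So $W\subset V_P$ for a class-preserving $P$, and equality follows from the dimensions. This proves the claim.

Finally put $d=6k-d_0$ and $X=X_0\times\F_q^{6k-2d_0}\subset\F_q^{2d}$. A $d$-dimensional subspace of $X$ projects onto a subspace of $X_0$ of dimension at least $d_0$. It therefore equals $V_P\times\F_q^{6k-2d_0}$ for a solution $P$.
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:key}]
Let $K\geq1$ be given by lemma \ref{lem:dual} for $\eps^2/2$. Fix a prime $q>15K$ with $2/q+4/(q-1)^2\leq\eps^2/2$. It does not depend on $b$. Apply lemmas \ref{lem:perm} and \ref{lem:var} to obtain $X\subset\F_q^{2d}$, and put $Q=q^d$ and $s=2Q$.

The columns of $B$ are indexed by the disjoint union of $X$ and $\F_q^{2d}$, so $N\geq Q^2=s^2/4$. Write $\bz=(\bz_1,\bz_2)$ accordingly, extend $\bz_1$ by zero to $\F_q^{2d}$, and define
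\[
B\bz=(\bz_1-J\bz_2,\ \bz_2-\Pi\bz_2).
\]
This matrix is rational and can be written down in time $q^{O(k)}$, which is at most $2^{Cn/b}$ for a suitable $C=C(\eps)$. By \eqref{eq:J},
\[
\|B\bz\|_2^2=\|\bz\|_2^2-2\langle\bz_1,J\bz_2\rangle,\qquad\text{that is,}\qquad
T=\begin{pmatrix}0&J_X\\J_X^*&0\end{pmatrix},
\]
where $J_X$ consists of the rows of $J$ indexed by $X$.

If the formula is satisfiable, then with probability at least $2^{-k}$ the set $X$ contains exactly one $d$-dimensional subspace $V$. Take $S_1=V$ in the first group of columns and $S_2=V^\perp$ in the second. Then $B\one_{S_1\cup S_2}=0$ by \eqref{eq:J}. The matrix to be estimated has the same block form as $T$, with $J_X$ replaced by
\[
D=J_X-Q^{-1}\one_V\one_{V^\perp}^*.
\]
The entries of $D$ are $0$ on $V\times V^\perp$, $1/Q$ at the other orthogonal pairs, and $-1/((q-1)Q)$ elsewhere.

Let $\cA\subset X$ and $\cB\subset\F_q^{2d}$ have at most $2Q$ elements each. We count the orthogonal pairs $(u,v)\in\cA\times\cB$ outside $V\times V^\perp$. At most $2Q^2/q$ of them have $u\in V$, since a vector outside $V^\perp$ is orthogonal to $Q/q$ elements of $V$.

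Fewer than $\eps^2Q^2/2$ of them have $u\notin V$. Otherwise lemma \ref{lem:dual} would give a $d$-dimensional subspace $W$ with
\[
|W\cap(X\setminus V)|\geq Q/K>15Q/q.
\]
By Schwartz--Zippel, every polynomial defining $X$ would then vanish on all of $W$. So $W\subset X$ and $W\neq V$, contrary to the uniqueness of $V$.

The squares of the entries of $D$ on $\cA\times\cB$ thus add up to at most
\[
\frac{\eps^2}2+\frac2q+\frac4{(q-1)^2}\leq\eps^2.
\]
For $s$-sparse unit vectors $\bz,\bz'$ it follows that
\[
|\langle\bz_1,D\bz_2'\rangle+\langle\bz_1',D\bz_2\rangle|\leq\eps\left(\|\bz_1\|_2\|\bz_2'\|_2+\|\bz_1'\|_2\|\bz_2\|_2\right)\leq\eps,
\]
which is part 2.

If the formula is unsatisfiable, $X$ contains no $d$-dimensional subspace. The same argument then shows that $\cA\times\cB$ has fewer than $\eps^2Q^2/2$ orthogonal pairs in all, and the last estimate with $D=J_X$ gives part 1.
\end{proof}

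\section{Appendix}

\subsection{Proof of theorem \ref{thm:rec} for exact data}

We prove a slightly stronger statement than the null space property.

\begin{proposition}
\label{prop:nsp}
Let $2\leq t\leq4$, $s\geq2$ and $\tilde\delta_{ts}(A)<\delta^*(t)$. Then $\sqrt s\|\bh_S\|_2<\|\bh_{S^c}\|_1$ for all $\bh\in\ker A\setminus\{0\}$ and $|S|\leq s$.
\end{proposition}

\begin{proof}
Suppose that $\bh$ and $S$ violate the inequality. After scaling $\bh$ and changing the signs of some columns, we may assume that $\bh\geq0$ and
\[
s\|\bh_S\|_2^2=1,\qquad\|\bh_S\|_1\leq1,\qquad\|\bh_{S^c}\|_1\leq1.
\]
Put $c=t/4\in[1/2,1]$ and $\eta=s\|\bh_{S^c}\|_2^2$. Since $\tilde\delta_{ts}<1$, we have $\Ent(\bh)>ts$ and hence $t(1+\eta)<4$. Define
\[
\theta=\frac{1+c\eta}{1+\eta}\in[c,1],\qquad
\bu=\bh_S+c\bh_{S^c},\qquad
\bw=-(1-\theta)\bh_S+(\theta-c)\bh_{S^c}.
\]
Then $\bu+\bw=\theta\bh$ and $\bw\perp\bh$. The vector $\bw$ is small in both norms:
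\begin{equation}
\|\bw\|_1\leq1-c,\qquad ts\|\bw\|_2^2=(1-c)^2\frac{t\eta}{1+\eta}\leq(1-c)^2\frac{4\eta}{(1+\eta)^2}\leq(1-c)^2.\label{eq:small}
\end{equation}
Since $2c\geq1\geq\theta$, we also have
\begin{align*}
\|\bu\|_1+\|\bw\|_1&=(2-\theta)\|\bh_S\|_1+\theta\|\bh_{S^c}\|_1\leq2,\\
\|\bu\|_1-\|\bw\|_1&=\theta\|\bh_S\|_1+(2c-\theta)\|\bh_{S^c}\|_1\leq2c,
\end{align*}
and $s(\|\bu\|_2^2-\|\bw\|_2^2)=(1+c\eta)^2/(1+\eta)\geq1$. Together these give
\begin{equation}
\|\bu\|_1^2-\|\bw\|_1^2\leq4c\leq ts\left(\|\bu\|_2^2-\|\bw\|_2^2\right).\label{eq:diff}
\end{equation}

We now lower the entropy of both vectors without changing any side of \eqref{eq:diff}. Let
\[
\bp=\bu-\bw=(2-\theta)\bh_S+(2c-\theta)\bh_{S^c}\geq0.
\]
Consider the polytope of all $\bw'$ such that
\[
\bw'_S=\bw_S,\qquad\bw'_{S^c}\geq0,\qquad\langle\one,\bw'\rangle=\langle\one,\bw\rangle,\qquad\langle\bp,\bw'\rangle=\langle\bp,\bw\rangle,
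\]
and put $\bu'=\bw'+\bp$. The quantities $\|\bu'\|_1$, $\|\bw'\|_1$ and $\|\bu'\|_2^2-\|\bw'\|_2^2=\langle\bp,\bp+2\bw'\rangle$ are constant on the polytope. The function
\[
\|A\bu'\|_2^2-\|A\bw'\|_2^2=\langle A\bp,A(\bp+2\bw')\rangle
\]
is affine in $\bw'$, and it vanishes at $\bw'=\bw$ because $\bp+2\bw=\theta\bh$. So it is nonpositive on the segment from $\bw$ to some vertex.

A vertex has at most two nonzero entries outside $S$, hence at most $s+2\leq ts$ in total. The segment therefore has a first point $\bw'$ with $\|\bw'\|_1^2\leq ts\|\bw'\|_2^2$. Either $\bw'=\bw$ or equality holds here, and in both cases \eqref{eq:small} gives $ts\|\bw'\|_2^2\leq(1-c)^2$. By \eqref{eq:diff} we also have $\|\bu'\|_1^2\leq ts\|\bu'\|_2^2$. The isometry property thus applies to both vectors, and
\[
(1-\tilde\delta_{ts})\|\bu'\|_2^2\leq\|A\bu'\|_2^2\leq\|A\bw'\|_2^2\leq(1+\tilde\delta_{ts})\|\bw'\|_2^2.
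\]
Using \eqref{eq:diff} once more, we reach the contradiction
\[
\tilde\delta_{ts}\geq\frac{\|\bu'\|_2^2-\|\bw'\|_2^2}{\|\bu'\|_2^2+\|\bw'\|_2^2}\geq\frac{4c}{4c+2(1-c)^2}=\frac{8t}{16+t^2}.\qedhere
\]
\end{proof}

\subsection{Stability and sharpness in theorem \ref{thm:rec}}

Let $\tilde\delta_{ts}(A)\leq\delta<\delta^*(t)$, and choose $\eps>0$ with $\delta+3\eps(2\sqrt2+3\eps)<\delta^*(t)$. Proposition \ref{prop:nsp} then applies to every matrix within distance $3\eps$ of $A$ in operator norm. We claim that \eqref{eq:rnsp} holds with $\rho=1/(1+\eps)$ and $\tau=1/\eps$. If it fails for some $\bh$ and $S$, then
\[
(1+\eps)\sqrt s\|\bh_S\|_2>\|\bh_{S^c}\|_1\quad\text{and}\quad\|A\bh\|_2<\eps\|\bh_S\|_2.
\]
The vector $\bh'=\bh+\eps\bh_S$ satisfies $\|A\bh'\|_2\leq(1+\sqrt2)\eps\|\bh_S\|_2\leq3\eps\|\bh'\|_2$. So the matrix
\[
A'=A-\frac{(A\bh')(\bh')^*}{\|\bh'\|_2^2}
\]
is within $3\eps$ of $A$. But $A'\bh'=0$ and $\sqrt s\|\bh'_S\|_2>\|\bh'_{S^c}\|_1$, contradicting proposition \ref{prop:nsp}. This proves the claim, and \eqref{eq:stable} follows from proposition \ref{prop:rnsp}.

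For the last statement of the theorem, fix $S\subset[N]$ with $|S|=s$. Let $P$ be the orthogonal projection onto the orthogonal complement of $\one_S$ and $\one_{S^c}$, and choose $A$ with
\[
\|A\bz\|_2^2=\mu\left(\beta\|P\bz\|_2^2+\frac{\langle\one,\bz\rangle^2}{s}\right).
\]
For a unit vector $\bz$ of entropy at most $ts$, put $\alpha_1=\alpha_2=\langle\one_S,\bz\rangle/(2\sqrt s)$ and $\alpha_3=\langle\one_{S^c},\bz\rangle/\sqrt s$. Then $\|P\bz\|_2^2=1-4\alpha_1\alpha_2-\alpha_3^2s/(N-s)$, and lemma \ref{lem:scalar} gives
\[
\tilde\delta_{ts}(A)\leq\delta^*(t)+\frac{\mu\beta ts}{N-s}.
\]
The right hand side tends to $\delta^*(t)$ as $N\to\infty$. On the other hand the kernel contains $\bh=\one_S-\frac{s}{N-s}\one_{S^c}$, for which $\|\bh_S\|_1=\|\bh_{S^c}\|_1$. This completes the proof of theorem \ref{thm:rec}.

\end{document}
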